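\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Ratio}{Ratio}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Cov}{Cov}

\title{The Price of Aligned Incentives in Rating Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rating system \emph{aligns incentives} if no player can raise their rating by having performed worse. Elo-MMR has this property, but does not fit noise parameters to individual players. Glicko-2 and TopCoder do, and both can be exploited. We prove that this conflict is unavoidable, and quantify it over all rating systems in the standard Gaussian model of drifting skill. After $T$ rounds, an unconstrained system comes within $O(1/T)$ of the mean squared error of an oracle that knows the player's parameters. For the best aligned system, the gap is $\Theta(1/T)$ if only the player's trend is unknown, $\Theta(1/\log T)$ if their volatility is unknown, and $\Theta(1)$ if their consistency is unknown. In the last two cases, every system that learns at a polynomial rate can be exploited for $\Omega(\sqrt{\log T})$ rating points, and we determine the trade-off between these extremes. The multiplicative price is unbounded too: when performance noise ranges from $1/R$ to $R$ times the volatility, the best aligned system has $\Theta(\sqrt{\log R})$ times the oracle's long-run error. All upper bounds come from explicit algorithms.
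\end{abstract}

\section{Introduction}

Two players with the same rating can be very different competitors. One turns in nearly the same result every week, while the other alternates between brilliance and disaster. One has been on a plateau for years, while the other's strength rises and falls with their training. These differences decide how a surprising result should be read. From a consistent player whose skill moves quickly, it is news; from an erratic player whose skill is stable, it is noise. An accurate rating system should therefore learn, for each player, how strongly to react.

A rating system must also withstand its own players. They cannot perform above their ability, but they can always perform below it. Since ratings bring titles and invitations, a system should \emph{align incentives}: a worse record should never earn a better rating.

Existing systems pursue one goal at the expense of the other. Elo, Glicko and TrueSkill~\cite{Elo,Glicko,TrueSkill} share their noise parameters across the population. Glicko-2~\cite{Glicko2} and the TopCoder system fit a variance parameter to each player, and both admit ``volatility farming'', in which deliberate losses change how later results are weighted. Fori\v{s}ek~\cite{Forisek} found such an exploit for TopCoder, and a similar one has been used against Glicko-2 in Pok\'emon Go; see~\cite[Section 5.1]{EL}.

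Ebtekar and Liu~\cite{EL} designed Elo-MMR to avoid these exploits. They proved that its rating is monotonic in every past performance, and observed that it nonetheless allows larger rating changes for inconsistent players. Thus some adaptation is compatible with aligned incentives. This leaves a basic question open. Is volatility farming a flaw of two particular formulas, or must every system that learns enough about its players be exploitable?

To our knowledge, no earlier result addresses this question. Without incentives, learning the noise parameters is classical adaptive filtering~\cite{Mehra}. Recent analyses of Elo~\cite{OZ,CT} concern a fixed update rule and honest players. Work on truthful estimation~\cite{DFP,CPS} studies agents who pull a common estimate toward their own values, and Feng et al.~\cite{FKXS} find the best regression $M$-estimator with a monotonic score. Closest in spirit are Zhang, Cheng and Conitzer~\cite{ZCC}, who use a directed total variation distance to decide when strategically transformed i.i.d.\ samples can be classified. Our lower bounds also rest on one kind of agent imitating another. The new feature is that skill drifts, which lets a player hide a whole career of underperformance at very little statistical cost.

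\paragraph{Our contributions}
We describe a player by three parameters: the \emph{trend} and \emph{volatility} of their skill, and the \emph{spread} of their performances around it. We then compare rating systems against an oracle that knows these parameters. Table~\ref{tab:results} summarizes the results. An aligned system can learn the trend at no cost in rate. It can learn the volatility, but exponentially more slowly: each doubling of the career is worth a constant number of observations. It can never match the oracle when the spread is unknown.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c|c}
\hline
\textbf{Unknown} & \textbf{Any system} & \textbf{Aligned} & \textbf{Exploitable by at most $\epsilon$}\\ \hline
Trend & $1/T$ & $1/T$ & $1/T$\\
Volatility & $1/T$ & $1/\log T$ & $1/T+e^{-\Theta(\epsilon\sqrt{\log T})}/\log T$\\
Spread & $1/T$ & $1$ & $1/T+e^{-\Theta(\epsilon^2)}$\\ \hline
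\end{tabular}
\caption{Optimal excess mean squared error after $T$ rounds, up to constants.}
\label{tab:results}
\end{table}

Over wide parameter ranges, we show that alignment costs an unbounded factor in accuracy, and we find its order of growth. This factor is caused by very consistent players. For all players whose spread is at least their volatility, one aligned algorithm with no hyperparameters has long-run error within an absolute constant factor of the oracle's. Our lower bounds make no assumption about the form, memory or runtime of the rating system.

\paragraph{Organization}
Section~\ref{sec:model} sets up the model and states the two main theorems. Section~\ref{sec:alg} presents the algorithms that attain the upper bounds. Section~\ref{sec:lower} proves the matching lower bounds, and turns one of them into a strategy that can be played online. Two supporting proofs appear in the appendix.

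\section{A Bayesian Model for Players of Unknown Type}
\label{sec:model}

We follow one player through rounds $t=1,\ldots,T$. Their \textbf{type} $\theta=(v,\gamma,\beta)$ consists of a \textbf{trend} $v\in\RR$, a \textbf{volatility} $\gamma>0$ and a \textbf{spread} $\beta>0$. Their \textbf{skill} and \textbf{performance} are
\[S_t=S_{t-1}+v+\gamma W_t,\qquad P_t=S_t+\beta Z_t,\]
where $S_0\sim N(0,\sigma_0^2)$ and the standard Gaussians $W_t,Z_t$ are all independent. With $v=0$, this is the Gaussian model of~\cite{TrueSkill,EL}. We write $\Pr_\theta$ for the law of the \textbf{history} $P=(P_1,\ldots,P_T)$.

As in~\cite{EL}, we work in the limit of massive contests, where the standings reveal each performance. A \textbf{rating system} is thus a sequence of measurable functions $\mu_T:\RR^T\to\RR$; we usually drop the subscript. Histories are ordered coordinatewise.

\begin{definition}
The \textbf{exploitability} of $\mu$ is $\sup_{x\le x'}(\mu(x)-\mu(x'))$. A system is \textbf{aligned} if its exploitability is zero for every $T$.
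\end{definition}

This is the monotonicity in past performances that Elo-MMR satisfies. It holds in hindsight, so it deters underperformance whatever the player knows about their own future.

The \textbf{oracle} is the posterior mean $K_\theta(x):=\E_\theta[S_T\mid P=x]$, and $\sigma_T^2$ denotes its mean squared error. We measure a system by its \textbf{regret} and its long-run \textbf{competitive ratio}:
\begin{align*}
\Reg_\theta(\mu)&:=\E_\theta(\mu(P)-S_T)^2-\sigma_T^2=\E_\theta(\mu(P)-K_\theta(P))^2,\\
\Ratio_\theta(\mu)&:=\limsup_{T\to\infty}\ \E_\theta(\mu_T(P)-S_T)^2/\sigma_T^2.
\end{align*}
Let $\mathcal B=I_v\times I_\gamma\times I_\beta$ be a compact box of types. A parameter is \textbf{unknown} if its interval has positive length, and \textbf{known} otherwise. Define $\Reg^*_T(\epsilon)$ as the infimum of $\sup_{\theta\in\mathcal B}\Reg_\theta(\mu_T)$ over all $\mu_T$ with exploitability at most $\epsilon$.

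\begin{theorem}[Accuracy Versus Exploitability]
\label{thm:frontier}
There are $c,C,T_0>0$, depending only on $\mathcal B$ and $\sigma_0$, such that the following hold for all $T\ge T_0$ and $\epsilon\ge0$.
\begin{enumerate}
\item[(a)] If the trend is the only unknown parameter, then $c/T\le\Reg_T^*(\epsilon)\le C/T$.
\item[(b)] If the volatility is unknown and the spread is known, then
\[c\left(\frac1T+\frac{e^{-C\epsilon\sqrt{\log T}}}{\log T}\right)\le\Reg^*_T(\epsilon)\le C\left(\frac1T+\frac{e^{-c\epsilon\sqrt{\log T}}}{\log T}\right).\]
\item[(c)] If the spread is unknown, then $c\,(1/T+e^{-C\epsilon^2})\le\Reg^*_T(\epsilon)\le C\,(1/T+e^{-c\epsilon^2})$.
\end{enumerate}
\end{theorem}

In cases (b) and (c), regret $O(T^{-a})$ for any fixed $a>0$ therefore forces exploitability $\Omega(\sqrt{\log T})$. Exploitability $O(\sqrt{\log T})$ suffices for regret $O(1/T)$.

\begin{theorem}[Price of Alignment]
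\label{thm:ratio}
Consider types with $v=0$. There are absolute constants $c,C>0$ such that the following hold for every $R\ge2$.
\begin{enumerate}
\item[(a)] For every $\gamma>0$ and every aligned system, some $\beta\in[\gamma/R,\gamma R]$ has $\Ratio_\theta\ge c\sqrt{\log R}$.
\item[(b)] There is an aligned system, depending only on $R$, with $\Ratio_\theta\le C\sqrt{\log R}$ for all $\gamma>0$ and all $\beta\ge\gamma/R$.
\end{enumerate}
\end{theorem}

For comparison, Theorem~\ref{thm:frontier} gives an unaligned system with ratio $1$ on the whole range in (a).

Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on $\mathcal B$ and $\sigma_0$ when a box is involved, and are absolute otherwise. We write $\|\cdot\|_p$ for the $L^p$ norm with $p\ge1$, and $z^\pm:=\max(\pm z,0)$. The point of an interval $I$ nearest to $z$ is $\clip(z,I)$; it is nondecreasing in $z$ and in both endpoints of $I$.

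\paragraph{The oracle}
The oracle is the Kalman filter~\cite{Kalman}. With $q=\gamma^2/\beta^2$ and $k_0=\sigma_0^2/\beta^2$,
\begin{equation}
\label{eq:kalman}
K_\theta(x)=vT+\sum_{t=1}^Ta_t(x_t-vt),\qquad a_t=k_t\prod_{s=t+1}^T(1-k_s),\qquad k_t=\frac{k_{t-1}+q}{k_{t-1}+q+1}.
\end{equation}
The weights are nonnegative and sum to at most $1$, so each oracle is itself aligned. The \textbf{gain} $k_T=a_T$ plays the role of Elo's $K$-factor. We have $\sigma_T^2=\beta^2k_T\le\beta^2$, and solving for the limiting gain yields
\begin{equation}
\label{eq:limit}
\tfrac12\min(\beta^2,\beta\gamma)\le\lim_{T\to\infty}\sigma_T^2=\frac{2\beta^2\gamma}{\gamma+\sqrt{\gamma^2+4\beta^2}}\le\min(\beta^2,\beta\gamma).
\end{equation}
The next lemma, proved in the appendix, describes how the oracle depends on the type.

\begin{lemma}
\label{lem:oracle}
Uniformly over $T\ge1$ and $\theta,\theta'\in\mathcal B$:
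\begin{enumerate}
\item[(i)] $k_T\ge c$ and $a_t\le e^{-c(T-t)}$;
\item[(ii)] $\partial k_T/\partial\gamma\ge c$, $\ \partial k_T/\partial\beta\le-c$ and $\partial K_\theta(x)/\partial v\ge c$;
\item[(iii)] $|K_\theta(x)-K_{\theta'}(x)|\le|\theta-\theta'|\,G(x)$, for a function $G$ with $\|G(P)\|_p\le C\sqrt p$ under $\Pr_\theta$.
\end{enumerate}
\end{lemma}

\section{Aligned algorithms for skill estimation}
\label{sec:alg}

We'll use Gaussian concentration~\cite[Theorem 5.6]{BLM}: an $L$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\Pr(F-\E F\ge u)\le e^{-u^2/2L^2}$ for $u\ge 0$, and hence $\|F-\E F\|_p\le CL\sqrt p$. One consequence is that a random walk behaves almost independently at different time scales.

\begin{lemma}
\label{lem:scales}
Let $Y_1,\ldots,Y_J$ be centered and jointly Gaussian, with $|\Cov(Y_i,Y_j)|\le2^{-|i-j|/2}$. Then each of the averages $\frac1J\sum_jY_j^\pm$ deviates from its mean by at least $u$ with probability at most $2e^{-Ju^2/12}$.
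\end{lemma}
\begin{proof}
The covariance matrix has operator norm at most $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$. So each average is a $\sqrt{6/J}$-Lipschitz function of a standard Gaussian vector.
\end{proof}

\subsection{Volatility estimation}

The usual estimates of $\gamma$ square the differences between results, so they are not monotonic. We instead use two estimates that move in opposite directions. For $T\ge4$, let $J=\lfloor\frac12\log_2T\rfloor$. Given a trial trend $u$, define
\[\hat\gamma_\pm(x,u):=\frac{\sqrt{2\pi}}J\sum_{j=1}^J\frac{(x_{2^j}-2^ju)^\pm}{2^{j/2}}.\]
As $x$ increases, $\hat\gamma_+$ can only rise and $\hat\gamma_-$ can only fall. Neither depends on $x_T$, and both are $3T^{1/4}$-Lipschitz in $u$. Under $\Pr_\theta$,
\[2^{-j/2}(P_{2^j}-2^jv)=\gamma Y_j+2^{-j/2}(S_0+\beta Z_{2^j}),\quad\text{where }Y_j=2^{-j/2}\sum_{t\le2^j}W_t.\]
Since $\Cov(Y_i,Y_j)=2^{-|i-j|/2}$ and $\E Y_j^\pm=1/\sqrt{2\pi}$, Lemma~\ref{lem:scales} gives
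\begin{equation}
\label{eq:gammahat}
\|\hat\gamma_\pm(P,v)-\gamma\|_p\le C(\gamma+\beta+\sigma_0)\sqrt{p/J}.
\end{equation}

Substituting either estimate into the oracle could break alignment, because $K_\theta(x)$ may rise or fall with $\gamma$. We combine them using an oriented extremum, a device from the theory of mixed monotone systems~\cite{YO}. For continuous $F$, let
\[\langle F\rangle_a^b:=\max_{[a,b]}F\ \text{ if }a\le b,\qquad\langle F\rangle_a^b:=\min_{[b,a]}F\ \text{ if }a\ge b.\]
This is nondecreasing in $F$ and $b$, nonincreasing in $a$, and equal to the value of $F$ somewhere between $a$ and $b$. Algorithm~\ref{alg:bracket} applies it to the oracle. The final supremum is needed only when the trend is unknown.

\begin{algorithm}[h]
\caption{bracket($x$), for known spread $\beta$}
\label{alg:bracket}
\begin{algorithmic}
\FORALL{$z\le x_T$}
\STATE $u\gets\clip(z/T,I_v)$
\STATE $a,b\gets\clip(\hat\gamma_-(x,u),I_\gamma),\ \clip(\hat\gamma_+(x,u),I_\gamma)$
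\STATE $g(z)\gets\langle\gamma\mapsto K_{(u,\gamma,\beta)}(x_1,\ldots,x_{T-1},z)\rangle_a^b$
\ENDFOR
\RETURN $\sup_{z\le x_T}g(z)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:bracket}
Suppose the spread is known. The output $\mu$ of Algorithm~\ref{alg:bracket} is aligned, and $\|\mu(P)-K_\theta(P)\|_p\le Cp/\sqrt{\log T}$ under every $\theta\in\mathcal B$.
\end{theorem}
\begin{proof}
Fix $z$ and raise any of $x_1,\ldots,x_{T-1}$. Then $a$ can only fall, while $b$ and every oracle can only rise, so $g(z)$ can only rise. Raising $x_T$ enlarges the range of the supremum. Thus $\mu$ is aligned.

On input $P$, we have $g(z)=K_{\theta_z}(P_1,\ldots,P_{T-1},z)$ for some $\theta_z\in\mathcal B$ with
\[|\theta_z-\theta|\le\Delta+4T^{-3/4}(P_T-z),\quad\text{where }\Delta:=\max_\pm|\hat\gamma_\pm(P,v)-\gamma|+4T^{1/4}|P_T/T-v|.\]
Write $G=G(P)$. By Lemma~\ref{lem:oracle}, $\mu(P)\ge g(P_T)\ge K_\theta(P)-G\Delta$, and
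\[g(z)-K_\theta(P)\le G\,|\theta_z-\theta|-c(P_T-z).\]
If $4GT^{-3/4}\le c$, the right side is at most $G\Delta$. Otherwise it is at most $CG\le C'G^2T^{-3/4}$, because $\mathcal B$ is bounded. Hence $|\mu(P)-K_\theta(P)|\le G\Delta+CG^2T^{-3/4}$. By~\eqref{eq:gammahat}, $\|\Delta\|_p\le C\sqrt{p/\log T}$, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Trading alignment for accuracy}

When some exploitability is allowed, we can follow an efficient estimator as long as it stays near an aligned one.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:frontier}]
In case (a), run the oracle with trend $\clip(x_T/T,I_v)$. By Lemma~\ref{lem:oracle}, this is aligned and has regret $O(1/T)$.

For the other cases, note that the differences $P_t-P_{t-1}$, $t\ge2$, form a stationary $1$-dependent Gaussian sequence. Its mean is $v$, its variance is $\gamma^2+2\beta^2$, and its lag-one covariance is $-\beta^2$. The corresponding sample moments have $L^4$ error $O(T^{-1/2})$. Solving for $v,\beta^2,\gamma^2$ and clipping to the box gives $\hat\theta\in\mathcal B$ with $\|\hat\theta-\theta\|_4\le CT^{-1/2}$. By Lemma~\ref{lem:oracle}(iii), $K_{\hat\theta}$ has regret $O(1/T)$.

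Given an aligned $\mu^\circ$, put $\mu:=\clip(K_{\hat\theta},[\mu^\circ-\epsilon/2,\mu^\circ+\epsilon/2])$. It has exploitability at most $\epsilon$, and
\[|\mu-K_\theta|\le|K_{\hat\theta}-K_\theta|+(|\mu^\circ-K_\theta|-\epsilon/2)^+.\]
In case (b), take $\mu^\circ$ from Algorithm~\ref{alg:bracket}. Its moment bounds imply $\Pr(|\mu^\circ-K_\theta|>u)\le Ce^{-cu\sqrt{\log T}}$. In case (c), let $\mu^\circ$ be the oracle of any fixed type in $\mathcal B$, for which Lemma~\ref{lem:oracle}(iii) gives the tail bound $Ce^{-cu^2}$. Integrating these tails proves both claims.
\end{proof}

\subsection{Window selection}
\label{sec:windows}

We now take $v=0$ and drop all bounds on $\beta$ and $\gamma$. When $\beta\ge\gamma$, the oracle roughly averages the last $\beta/\gamma$ performances. Our task is to find this window by monotonic operations alone.

Index the history backward, as $y_s:=x_{T+1-s}$. For $2\le b=2^i\le T$, define
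\[A_i:=\frac1b\sum_{s\le b}y_s,\qquad D_i:=\frac1b\sum_{s\le b/2}|y_{2s-1}-y_{2s}|.\]
Although $D_i$ is not monotonic, $A_i\pm\alpha D_i$ is nondecreasing whenever $0\le\alpha\le1$, since
\[y+y'\pm\alpha|y-y'|=(1\pm\alpha)\max(y,y')+(1\mp\alpha)\min(y,y').\]
The same fact underlies mean--Gini portfolio analysis~\cite{Yitzhaki}. Algorithm~\ref{alg:windows} uses these quantities as confidence bounds. Comparing confidence bounds across windows is Lepski's method~\cite{Lepski,GN}; the version here is monotonic and needs no knowledge of the noise level.

\begin{algorithm}[h]
\caption{windows($x$)}
\label{alg:windows}
\begin{algorithmic}
\STATE $r_0\gets y_1$;\quad $n\gets\lfloor\log_2T\rfloor$
\FOR{$j=1,\ldots,n$}
\STATE $\alpha_{ij}\gets8\sqrt{(j-i)/2^i}$ for $1\le i\le j$;\quad $\mathcal I_j\gets\{i:\alpha_{ij}\le1\}$
\STATE $\lo_j\gets\min_{i\in\mathcal I_j}(A_i+\alpha_{ij}D_i)$;\quad $\hi_j\gets\max_{i\in\mathcal I_j}(A_i-\alpha_{ij}D_i)$
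\STATE $r_j\gets\clip(r_{j-1},[\lo_j,\hi_j])$
\ENDFOR
\RETURN $r_n$
\end{algorithmic}
\end{algorithm}

Since $\alpha_{jj}=0$, we have $\lo_j\le A_j\le\hi_j$. While noise dominates the window, this interval is narrow and refines the rating. Once drift dominates, the interval widens on both sides of the current skill and does no harm. With running prefix sums, each round takes $O(\log^2T)$ operations.

\begin{theorem}
\label{thm:windows}
Algorithm~\ref{alg:windows} is aligned. For $v=0$ and all $\beta,\gamma>0$ and $T\ge1$,
\[\|r_n-S_T\|_4^2\le C(\beta^2/T+\beta\gamma+\gamma^2).\]
In particular, its competitive ratio is at most an absolute constant whenever $\beta\ge\gamma$.
\end{theorem}
\begin{proof}
Each $\lo_j$, $\hi_j$ and $r_j$ is nondecreasing in the history and commutes with adding a constant to it. This proves alignment, and lets us subtract $S_T$ from all performances. After relabeling,
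\begin{equation}
\label{eq:backward}
y_s=\gamma B_{s-1}+\beta Z_s,
\end{equation}
where $B$ is a standard Gaussian random walk from $B_0=0$, independent of $Z$. By the symmetry $y\mapsto-y$, any bound on $\lo_j$ also applies to $-\hi_j$.

Consider $U=A_i+\alpha D_i$, with $b=2^i$ and $0\le\alpha\le1$. We have $\E D_i=\sqrt{(\gamma^2+2\beta^2)/2\pi}$. Each $Z_s$ affects $U$ at rate at most $2\beta/b$, and each step of $B$ at rate at most $\gamma$. Hence, as a function of these Gaussians,
\begin{equation}
\label{eq:U}
\alpha\beta/2\le\E U\le\alpha(\beta+\gamma),\qquad\mathrm{Lip}(U)^2\le4\beta^2/b+\gamma^2b.
\end{equation}
Let $\ell$ be the largest integer in $[0,n]$ with $2^\ell\le\max(1,\beta/\gamma)$. Put $\rho^2:=\beta^22^{-\ell}+\gamma^22^\ell$, which is at most $3(\beta^2/T+\beta\gamma+\gamma^2)$. By the definition of clipping,
\[|r_n|\le|r_\ell|+\sum_{\ell<j\le n}(\lo_j^++\hi_j^-).\]
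We show that the right side has $L^4$ norm $O(\rho)$.

\emph{The correct window.} If $\ell=0$, then $r_\ell=\beta Z_1$. Otherwise, take $i\in\mathcal I_\ell$ and $\alpha=\alpha_{i\ell}$. Now~\eqref{eq:U} gives $\E U\ge4\beta\sqrt{(\ell-i)/b}$ and $\mathrm{Lip}(U)^2\le L^2:=5\beta^2/b$. Therefore,
\[\E(U^-)^4\le\int_0^\infty4u^3e^{-(u+\E U)^2/2L^2}\,\mathrm du\le8L^4e^{-1.6(\ell-i)}=\frac{200\beta^4}{4^{\ell}}\,(4e^{-1.6})^{\ell-i}.\]
As $4e^{-1.6}<1$, summing over $i$ gives $\|\lo_\ell^-\|_4\le C\rho$. Since $|r_\ell|\le\max(\lo_\ell^-,\hi_\ell^+)$, we get $\|r_\ell\|_4\le C\rho$.

\emph{Longer windows.} Let $j=\ell+m\le n$ with $m\ge1$, so that $\beta/\gamma<2^{\ell+1}$. We claim that
\begin{equation}
\label{eq:persist}
\Pr(\lo_j>0)\le Ce^{-cm}.
\end{equation}
We may assume $m$ is large. Then $\mathcal I_j$ contains every integer $i\in[\ell+m/2,j]$, and there are at least $m/2$ of these. For each, write
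\[A_i+\alpha_{ij}D_i=\gamma\sqrt b\,(Y_i+N_i),\quad\text{where }Y_i:=b^{-3/2}\sum_{s\le b}B_{s-1}.\]
The remainder satisfies $\E|N_i|\le C\sqrt m\,(\beta+\gamma)/(\gamma b)\le C\sqrt m\,2^{-m/2}$. The $Y_i$ meet the hypothesis of Lemma~\ref{lem:scales}. Their variances are $(b-1)(2b-1)/6b^2\ge1/8$, so $\E Y_i^-\ge1/8$. If $\lo_j>0$, then $Y_i^-\le|N_i|$ for all these $i$. So either the $Y_i^-$ average at most $1/16$, or the $|N_i|$ average at least $1/16$. Lemma~\ref{lem:scales} and Markov's inequality now give~\eqref{eq:persist}.

Next, let $i$ be the smallest element of $\mathcal I_j$ above $\ell$, and take $\alpha=\alpha_{ij}$. Either $i=\ell+1$ or $2^{i-1}<64m$, so $2^\ell<b\le128m2^\ell$. By~\eqref{eq:U}, $\|U\|_8\le C\rho\sqrt m$. Since $\lo_j\le U$,
\[\|\lo_j^+\|_4\le\|U\|_8\Pr(\lo_j>0)^{1/8}\le C\rho\sqrt m\,e^{-cm}.\]
Summing over $m$ proves the error bound. The claim about the ratio follows from~\eqref{eq:limit}.
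\end{proof}

\subsection{Very consistent players}

When $\beta\ll\gamma$, the oracle's error is only about $\beta^2$, and the rating should almost always stay close to the latest performance. We arrange this by overruling $y_1$ only when the history moves faster than drift can explain.

\begin{proof}[Proof of Theorem~\ref{thm:ratio}(b)]
For $T<4$, output $y_1$. Otherwise, let $r$ be the output of Algorithm~\ref{alg:windows}, let $\hat\gamma_\pm=\hat\gamma_\pm(x,0)$, and put $\lambda=6\sqrt{\log R}$. Define
\[\lo:=\max_{s\le T}(y_s-\lambda\hat\gamma_-s),\qquad\hi:=\min_{s\le T}(y_s+\lambda\hat\gamma_+s),\qquad\mu:=\clip\big(y_1,[\min(r,\lo),\max(r,\hi)]\big).\]
All three are nondecreasing in $x$, so $\mu$ is aligned.

Measure $y_s,r,\lo,\hi,\mu$ relative to $S_T$, as in~\eqref{eq:backward}. Since $\mu$ lies between $y_1$ and $r$, Theorem~\ref{thm:windows} gives
\begin{equation}
\label{eq:crude}
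\|\mu\|_4^2\le C(\beta^2+\gamma^2).
\end{equation}
Thus, events of vanishing probability do not affect $\limsup_T\E\mu^2$. By~\eqref{eq:gammahat}, we may restrict to the event that $\hat\gamma_\pm\in[\gamma/2,2\gamma]$ and that $Z_1,\ldots,Z_T$ take both signs.

Suppose $\gamma/R\le\beta\le\gamma$. From $\min(y_1,\hi)\le\mu\le\max(y_1,\lo)$, we get
\[|\mu-y_1|\le\max_s\,(|y_s-y_1|-\lambda\gamma s/2)^+.\]
As $y_s-y_1$ has variance at most $2\gamma^2s$, the right side has second moment at most
\[\sum_{s\ge1}8\gamma^2s\,e^{-\lambda^2s/16}\le C\gamma^2/R^2\le C\beta^2.\]
By~\eqref{eq:limit}, the ratio is $O(1)$.

Suppose $\beta>\gamma$. The first index $s$ with $Z_s\ge0$ is geometric and independent of $B$, and $\lo\ge\gamma B_{s-1}-2\lambda\gamma s$. So $\lo^-$, and likewise $\hi^+$, is bounded by a variable with second moment at most $C\lambda^2\gamma^2$. Since $|\mu|\le|r|+\lo^-+\hi^+$, we obtain $\limsup_T\E\mu^2\le C(\beta\gamma+\lambda^2\gamma^2)$. Together with~\eqref{eq:crude} and~\eqref{eq:limit}, this gives
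\[\Ratio_\theta(\mu)\le C\min(\beta/\gamma,\ 1+\lambda^2\gamma/\beta)\le C(1+\lambda).\qedhere\]
\end{proof}

\section{Theoretical Limits}
\label{sec:lower}

\subsection{Imitation}

Our plan is to construct two histories $X\le X'$, plausible for types $\theta$ and $\theta'$ respectively, such that the oracles rate the worse history higher. An aligned system must misjudge one of them. This is an ordered version of the two-point method~\cite{Tsybakov}.

We measure plausibility by relative entropy, identifying a random variable with its law. A history is a function of the initial skill, the skill increments and the performance deviations. By data processing, we may bound relative entropy at the level of these independent variables. In particular, a fixed shift $d\in\RR^T$ can be charged to either the deviations or the increments: with $d_0=0$,
\begin{equation}
\label{eq:shift}
\KL(P+d\,\|\,P)\le\min\Big(\sum_t\frac{d_t^2}{2\beta^2},\ \sum_t\frac{(d_t-d_{t-1})^2}{2\gamma^2}\Big).
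\end{equation}
Data processing also gives, for every set $E$ of histories,
\begin{equation}
\label{eq:entropy}
\Pr(X\in E)\,\log\frac1{\Pr_\theta(E)}\le\KL(X\,\|\,{\Pr}_\theta)+\log2.
\end{equation}

\begin{lemma}
\label{lem:imitate}
Suppose $\KL(X\|\Pr_\theta)\le H$ and $\KL(X'\|\Pr_{\theta'})\le H'$. Suppose also that, with probability at least $1/2$, both $X\le X'$ and $K_\theta(X)-K_{\theta'}(X')\ge\epsilon+2\eta$, where $\eta>0$. Then every $\mu$ with exploitability at most $\epsilon$ has
\[\Reg_\theta(\mu)\ge\eta^2e^{-4H}/16\qquad\text{or}\qquad\Reg_{\theta'}(\mu)\ge\eta^2e^{-4H'}/16.\]
If $X=X'$, the conclusion holds for every $\mu$.
\end{lemma}
\begin{proof}
On the given event, $\mu(X)-\mu(X')\le\epsilon$. Hence either $K_\theta(X)-\mu(X)\ge\eta$ or $\mu(X')-K_{\theta'}(X')\ge\eta$. One of these has probability at least $1/4$. If it is the first, then~\eqref{eq:entropy} gives $\Pr_\theta(|\mu-K_\theta|\ge\eta)\ge e^{-4H}/16$. The second case is the same.
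\end{proof}

The proof is unchanged if $\mu$ also reads independent randomness, such as the opponents' performances. So our lower bounds apply to ranked contests of any size, for any system in which worsening a player's placements cannot raise their rating by more than $\epsilon$.

Below, $e_T$ is the last coordinate vector, and primes mark quantities belonging to $\theta'$. We begin with the part of the bound that has nothing to do with incentives.

\begin{proof}[Proof of the $c/T$ terms in Theorem~\ref{thm:frontier}]
Let $\theta,\theta'\in\mathcal B$ differ by $\delta=T^{-1/2}$ in one unknown parameter. Take $X=X'=P\pm Me_T$, where $P\sim\Pr_\theta$. Comparing the increments and deviations one at a time shows that both relative entropies are at most $C(M^2+T\delta^2)$. If the parameter is the trend, choose $v>v'$ and $M=0$, so that $K_\theta(X)-K_{\theta'}(X)\ge c\delta$. Otherwise, for the appropriate sign, Lemma~\ref{lem:oracle} gives $K_\theta(X)-K_{\theta'}(X)\ge\delta(cM-G(P))$. For a large constant $M$, this is at least $\delta$ with probability at least $1/2$. Lemma~\ref{lem:imitate} now gives regret at least $c\delta^2$.
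\end{proof}

\subsection{Unknown spread}

To imitate a different spread, a player needs a margin below their true performances. The margin
\[h_t:=3\min(t,T+1-t)^{1/4}\qquad(0\le t\le T)\]
is large enough to cover the noise, yet varies slowly enough to pass for drift. Indeed, for every $T$,
\begin{equation}
\label{eq:margin}
\Pr(Z_t<-h_t\text{ for some }t)\le2\int_0^\infty e^{-9\sqrt s/2}\,\mathrm ds<\frac14,\qquad\sum_{t=1}^T(h_t-h_{t-1})^2\le C\sum_{s\ge1}s^{-3/2}\le C.
\end{equation}

\begin{lemma}
\label{lem:spread}
Let $\theta,\theta'$ differ only in their spreads $\beta<\beta'$, and let $M\ge0$. There are histories with $\KL(X\|\Pr_\theta)\le C(M^2+\beta'^2)/\gamma^2$ and $\KL(X'\|\Pr_{\theta'})\le M^2/2\beta'^2$ such that, with probability at least $1/2$,
\[X\le X'\quad\text{and}\quad K_\theta(X)-K_{\theta'}(X')\ge M(k_T-k_T')-\beta'\Big(4+\sum_ta_th_t\Big).\]
Here $C$ is absolute.
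\end{lemma}
\begin{proof}
Using the same $S$ and $Z$, let $P_t=S_t+\beta Z_t$ and $P'_t=S_t+\beta'Z_t$. Put
\[X=P+Me_T-\beta'h,\qquad X'=P'+Me_T.\]
The entropy bounds follow from~\eqref{eq:shift} and~\eqref{eq:margin}. We have $X\le X'$ whenever $Z\ge-h$, which holds with probability at least $3/4$. By~\eqref{eq:kalman},
\[K_\theta(X)-K_{\theta'}(X')=\big(K_\theta(P)-K_{\theta'}(P')\big)+M(k_T-k_T')-\beta'\sum_ta_th_t.\]
Both $K_\theta(P)$ and $K_{\theta'}(P')$ are within $\beta'$ of $S_T$ in $L^2$. By Chebyshev's inequality, their difference is at least $-4\beta'$ with probability at least $3/4$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:frontier}(c)]
Take $\beta,\beta'$ to be the endpoints of $I_\beta$. By Lemma~\ref{lem:oracle}, $k_T-k_T'\ge c$ and $\sum_ta_th_t\le C$. So with $M=C(1+\epsilon)$, Lemma~\ref{lem:imitate} applies with $\eta=1$ and $H,H'\le C(1+\epsilon^2)$.
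\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}(a)]
Let $\beta=\gamma/R$ and $\beta'=b\gamma$, where $8\le b\le R$. For $\theta$, we have $k_t\ge1/2$ for all $t\ge1$, so $\sum_ta_th_t\le3\sum_{s\ge1}s2^{1-s}=12$. For $\theta'$, \eqref{eq:limit} gives $k_T'\le1/4$ once $T$ is large. Thus, with $M=72\beta'$, Lemma~\ref{lem:imitate} applies with $\epsilon=0$, $\eta=\beta'$, $H=C_1b^2$ and $H'=C_1$, for an absolute $C_1\ge1$. One of its two conclusions holds for infinitely many $T$. By~\eqref{eq:limit},
\[\Ratio_\theta(\mu)\ge b^2R^2e^{-4C_1b^2}/16\qquad\text{or}\qquad\Ratio_{\theta'}(\mu)\ge cb.\]
Choose $b=\sqrt{\log R/(2C_1)}$, so that the first bound is $b^2/16$. If this $b$ is below $8$, then $R$ is bounded and the trivial bound $\Ratio_\theta\ge1$ suffices.
\end{proof}

\subsection{Unknown volatility}

To imitate volatility $\gamma+\delta$, we will add $\delta$ times a random walk to the skill path. The added walk must stay positive, so that the histories are ordered. It must also track the original walk closely enough that their volatilities add. The next lemma achieves both, at a cost that is \emph{quadratic} in $\delta$. Its proof, in the appendix, combines Caffarelli's contraction theorem with a computation of Talagrand~\cite{Talagrand}.

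\begin{lemma}
\label{lem:transport}
Let $W$ be a standard Gaussian vector in $\RR^T$, let $\cC\subseteq\RR^T$ be open, convex and nonempty, and let $0\le\tau<1$. There is a function $U$ of $W$ such that $U\in\cC$ almost surely and
\[\KL\big((1-\tau)W+\tau U\,\big\|\,W\big)\le\tau^2\log\frac1{\Pr(W\in\cC)}.\]
\end{lemma}

A random walk stays positive with polynomially small probability, and this is the source of the $\log T$ in our rate. We also need the walk to end near zero. Write $V_t(u):=u_1+\cdots+u_t$.

\begin{lemma}
\label{lem:excursion}
For $\theta'\in\mathcal B$, let $\cC:=\{u:V_t(u)>0\text{ for }1\le t\le T,\ \sum_ta_t'V_t(u)<2\}$. Then $\Pr(W\in\cC)\ge T^{-C}$ for all large $T$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:oracle}(i), we can choose $N=O(\log T)$ so that $T^2\sum_{t\le n}a'_t<1$, where $n=T-N\ge1$. Consider the event that $0<V_n<1$ and $|W_t|\le T$ for all $t\le n$. It has probability at least $cT^{-1/2}$, and is invariant under cyclic shifts of $W_1,\ldots,W_n$. On this event, the shift that starts just after the last minimum of $V_0,\ldots,V_{n-1}$ has all its partial sums positive. So with probability at least $cT^{-3/2}$, the event holds and $V_1,\ldots,V_n>0$.

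From any point of $(0,1)$, the next step remains in $(0,1)$ with probability at least $1/3$. If all $N$ remaining steps do so, then $W\in\cC$. Hence $\Pr(W\in\cC)\ge cT^{-3/2}3^{-N}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:frontier}(b)]
If $\epsilon>\sqrt{\log T}$, the $c/T$ bound suffices, so assume $\epsilon\le\sqrt{\log T}$. Let $\theta,\theta'\in\mathcal B$ differ only in that $\gamma'=\gamma+\delta$. Let $P\sim\Pr_\theta$, and apply Lemma~\ref{lem:transport} to its vector $W$, with $\tau=\delta/\gamma'$ and the set $\cC$ of Lemma~\ref{lem:excursion}. Put
\[X=P-Me_T,\qquad X_t'=X_t+\delta V_t(U).\]
Then $X\le X'$ almost surely. The history $X'$ has skill increments
\[v+\gamma W_t+\delta U_t=v+\gamma'\big((1-\tau)W_t+\tau U_t\big),\]
which are independent of $S_0$ and $Z$. Thus both $\KL(X\|\Pr_\theta)$ and $\KL(X'\|\Pr_{\theta'})$ are at most $C(M^2+\delta^2\log T)$. On the other hand, by Lemma~\ref{lem:oracle},
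\begin{align*}
K_\theta(X)-K_{\theta'}(X')&=K_\theta(P)-K_{\theta'}(P)+M(k_T'-k_T)-\delta\sum_ta_t'V_t(U)\\
&\ge\delta\,(cM-G(P)-2).
\end{align*}
With $M=C(1+\epsilon/\delta)$, this is at least $\epsilon+2\delta$ with probability at least $1/2$. Lemma~\ref{lem:imitate} yields
\[\Reg_T^*(\epsilon)\ge c\,\delta^2\exp\big(-C(\epsilon^2/\delta^2+\delta^2\log T)\big).\]
Finally, let $w$ be the length of $I_\gamma$, and choose $\delta^2=w^2(1+\epsilon\sqrt{\log T})/(2\log T)\le w^2$. Then $\delta^2\ge c/\log T$, and both terms in the exponent are $O(1+\epsilon\sqrt{\log T})$.
\end{proof}

\subsection{An online exploit}

Exploitability is a worst-case quantity, so one might hope that the offending histories are hard to reach. For the spread, they are easy to reach. An \textbf{online strategy} chooses in each round a performance $X_t\le P_t$, knowing the horizon $T$, the player's type, and their skills and honest performances so far.

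\begin{theorem}[Choose Your Own $K$-Factor]
\label{thm:online}
Let $\theta,\theta'$ differ only in their spreads, and suppose $\Reg_{\theta'}(\mu_T)\to0$. For every $\eta>0$, a player of type $\theta$ has an online strategy with
\[\limsup_{T\to\infty}\Pr\big(|\mu_T(X)-K_{\theta'}(P)|>\eta\big)\le\eta.\]
\end{theorem}
\begin{proof}
Let $\tilde X_t=S_t+\beta'Z_t-Ah_t$ for $t\le T-N$, and $\tilde X_t=P_t$ in the last $N$ rounds. The strategy is $X_t=\min(P_t,\tilde X_t)$. By the union bound used in~\eqref{eq:margin}, we can fix $A$ so that $\Pr(X\ne\tilde X)\le\eta/2$ for all $T$. By Lemma~\ref{lem:oracle}(i),
\[\E|K_{\theta'}(\tilde X)-K_{\theta'}(P)|\le C\sum_{s>N}e^{-cs}(1+As^{1/4}).\]
So we can fix $N$ such that this difference exceeds $\eta/2$ with probability at most $\eta/2$.

Now charge the shift to the skill increments. Only the last $N$ deviations have the wrong variance for $\theta'$, so $\KL(\tilde X\|\Pr_{\theta'})$ is bounded independently of $T$. Since $\Pr_{\theta'}(|\mu_T-K_{\theta'}|>\eta/2)\to0$, inequality~\eqref{eq:entropy} gives $\Pr(|\mu_T(\tilde X)-K_{\theta'}(\tilde X)|>\eta/2)\to0$.
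\end{proof}

Thus, a system that learns every spread in a range lets each player select the gain that will be applied to their honest results. A player who foresees an improvement can pose as consistent, and one who foresees a decline can pose as erratic. The foresight matters: without it, the resulting rating change $K_{\theta'}(P)-K_\theta(P)$ has mean zero.

\section{Conclusions}

We have determined how much accuracy aligned incentives cost in the Gaussian model of drifting skill. No repair of Glicko-2 or TopCoder can be both aligned and asymptotically as accurate as an oracle that knows each player's spread. Volatility can be learned safely, but the number of rounds needed is exponential in the reciprocal of the target regret. A designer who accepts a constant factor has more freedom, since Algorithm~\ref{alg:windows} adapts to all players with $\beta\ge\gamma$ at once.

Our results concern orders of growth. We have not optimized the constants or tested the algorithms on contest data, and their accuracy guarantees assume the massive limit. The lower bounds use the freedom of a random walk to wander, so mean-reverting skills may behave differently. It would also be useful to know the corresponding rates for logistic performances, and for notions of alignment that limit how much a player can foresee.

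\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
For $t\ge1$, we have $k_t\ge q/(q+1)$ and $k_{t-1}\le\max(1,k_0)$. Hence $c\le k_t\le1-c$, which gives (i).

Let $\partial$ denote differentiation in $\gamma$ or $\beta$. From~\eqref{eq:kalman},
\[\partial k_t=(1-k_t)^2(\partial k_{t-1}+\partial q).\]
For $\gamma$, we have $\partial k_0=0$ and $\partial q\ge c$. For $\beta$, we have $\partial k_0\le0$ and $\partial q\le-c$. By induction, $\partial k_t$ has the sign of $\partial q$, and $c\le|\partial k_t|\le C$.

Put $x_0=0$ and $a_0=\prod_{s=1}^T(1-k_s)$, so that $\sum_{t=0}^Ta_t=1$ and
\[K_\theta(x)=x_T+\sum_{t=0}^Ta_t\big(x_t-x_T+v(T-t)\big).\]
Then $\partial K_\theta/\partial v=\sum_{t=0}^Ta_t(T-t)$ lies between $1-k_T$ and $C$, which completes (ii).

The product rule gives $|\partial a_t|\le C(T-t+1)e^{-c(T-t)}$. So, after decreasing $c$, the gradient of $K_\theta(x)$ in $\theta$ is bounded on $\mathcal B$ by
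\[G(x):=C\Big(1+\sum_{t=0}^Te^{-c(T-t)}|x_T-x_t|\Big).\]
When $x=P$, each $x_T-x_t$ is Gaussian, with mean and standard deviation $O(1+T-t)$. Minkowski's inequality proves (iii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transport}]
We use two known results. Pr\'ekopa's theorem~\cite{Prekopa} says that marginals of log-concave functions are log-concave. Caffarelli's theorem~\cite{Caffarelli}, in one dimension, says that if a law has a log-concave density with respect to $N(0,1)$, then the increasing map that sends $N(0,1)$ to it is $1$-Lipschitz.

Let $\nu$ be the law of $W$ conditioned on $\cC$. Its relative entropy with respect to $W$ is $\log(1/\Pr(W\in\cC))$. By Pr\'ekopa's theorem, the conditional law under $\nu$ of the $t$'th coordinate, given the earlier ones $u_{<t}$, has a log-concave density with respect to $N(0,1)$. Let $F_t(\cdot\,;u_{<t})$ be the increasing map that sends $N(0,1)$ to this law. The density is positive and continuous in the interior of its support, so $F_t$ is continuously differentiable, with $0<F_t'\le1$. Define $U_t=F_t(W_t;U_{<t})$ recursively. This is the Knothe--Rosenblatt coupling, and $U$ has law $\nu$.

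Let $\xi\sim N(0,1)$, and let $g$ be continuously differentiable with $0<g'\le1$. By a change of variables, followed by the identity $\E[\xi(g(\xi)-\xi)]=\E[g'(\xi)-1]$,
\begin{align*}
\KL(g(\xi)\,\|\,\xi)&=\E\Big[\frac{g(\xi)^2-\xi^2}2-\log g'(\xi)\Big]\\
&=\E\Big[\frac{(g(\xi)-\xi)^2}2+\sum_{j\ge2}\frac{(1-g'(\xi))^j}j\Big].
\end{align*}
Replacing $g(\xi)$ by $(1-\tau)\xi+\tau g(\xi)$ multiplies both $g(\xi)-\xi$ and $1-g'(\xi)$ by $\tau$. Every term in the last line is nonnegative and has degree at least two, so the relative entropy is multiplied by at most $\tau^2$.

Let $Y=(1-\tau)W+\tau U$, and note that $Y_{<t}$ is a function of $W_{<t}$. By the chain rule and convexity of relative entropy,
\begin{align*}
\KL(Y\,\|\,W)&\le\sum_t\E\,\KL\big(\mathrm{Law}(Y_t\mid W_{<t})\,\|\,\xi\big)\\
&\le\tau^2\sum_t\E\,\KL\big(\mathrm{Law}(U_t\mid U_{<t})\,\|\,\xi\big)=\tau^2\KL(U\,\|\,W).\qedhere
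\end{align*}
\end{proof}

\end{document}
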